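\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{\bf On Controllability of $N$-dimensional Hyperbolic Equations with a Uniformly Moving Degenerate Point: the Sharp Radius of the Control Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation with coefficient $|x|^\al$, $0<\al<2$, when the interior degenerate point moves relative to the medium at a constant speed $|v|>0$. The control acts on a collar of the whole boundary and on a ball of radius $\e$ around the degenerate point. We first prove well-posedness, without loss of derivatives, in an energy space adapted to the motion. We then show that the equation is exactly controllable in some time if and only if $\e^\al>|v|^2$ in dimensions one and two, and if and only if $\e^\al>2|v|^2/(2-\al)$ in higher dimensions, provided the ball of critical radius stays away from the collar. Thus control near the degenerate point, which is known to be unnecessary at rest, becomes necessary under arbitrarily slow motion. From dimension three on, it is not enough to cover the zone where the motion is supersonic.
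\end{abstract}

\section{Introduction}

A wave equation is exactly controllable if a force applied in a prescribed region can carry any state to any other. For a nondegenerate medium, the admissible regions are essentially those met by every ray \cite{RT,BLR}, and controllability survives small Lipschitz perturbations of the metric \cite{BDL}. When the wave speed vanishes at a point, one must also decide whether the control has to reach that point, and whether the answer is stable.

The one-dimensional degenerate theory is well developed; see \cite{Gueye,ACL}. In $N$ dimensions, Yang and Wu \cite{YW} studied $\partial_t^2u-\Div(|x|^\al\nabla u)=\chi_\omega f$ by Carleman estimates, with $\omega$ containing a boundary collar and an arbitrarily small ball around the degenerate point. They observed that their multiplier depends strongly on the position of that point. Yang and Guo \cite{YG} obtained controllability from the boundary alone, and strong stabilization from the boundary is proved in \cite{YGSZ}. These results suggest that the ball in \cite{YW} is superfluous. In all of these works the degenerate point is at rest. The same is true in \cite{BFM}, where a drift enters as a lower-order term, and in \cite{AFI}, where the speed depends on time. In \cite{LLTT} the control region moves, but the equation is nondegenerate.

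In this paper we ask whether the ball is needed when the degenerate point moves, and how large it must then be. We have not found this question in the literature. For uniform motion and a collar of the whole boundary, we determine the critical radius in every dimension and for every $\al\in(0,2)$, and we show that controllability fails at the critical radius itself.

Since the wave speed is $|x|^{\al/2}$, any motion is supersonic in the ball $|x|^\al<|v|^2$. That such a zone traps rays is familiar from the theory of ergoregions \cite{Friedman} and from acoustic models of gravity \cite{Unruh}. The critical radius, however, depends on what happens \emph{outside} this zone. For $N\ge3$ there are circular rays at a strictly larger radius, and an explicit escape function shows that no ray is trapped entirely beyond them. For $N=2$ we show that no ray is trapped at a positive distance from the supersonic zone. The Cauchy problem also needs a new treatment, because the equation is only weakly hyperbolic, its coefficient is not smooth, and the usual energy identity does not close.

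Several of our tools are borrowed. The well-posedness proof combines frequency-dependent energies \cite{CDS,CL}, a corrected energy of Tarama's type \cite{Tarama}, and Alinhac's ghost weight \cite{Alinhac}. In the plane we exchange position and momentum, as Moser did for the Kepler problem \cite{Moser}, and we use Levi-Civita's square-root substitution. The passage from rays to controls follows \cite{RT,BLR,Lions}.

Section \ref{S2} states the results, and Section \ref{S3} proves well-posedness. Section \ref{S4} shows that rays escape beyond the critical radius. Section \ref{S5} constructs trapped rays and proves the negative result. Section \ref{S6} proves the positive results, and Section \ref{S7} contains concluding remarks.

\section{Problems and main results}\label{S2}

Let $N\ge1$ and $\al\in(0,2)$. Let $\Om\subset\R^N$ be a bounded smooth domain with $0\in\Om$. Write $\Gamma=\partial\Om$, $Q=\Om\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $M=\sup_\Om|x|$. For $v\in\R^N\setminus\{0\}$, put $D=\partial_t+v\cdot\nabla$. We first let the medium drift past the degenerate point:
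\begin{equation}\label{EQ}
\begin{cases}
\cL u:=D^2u-\Div(|x|^\al\nabla u)=\chi_\omega f&\text{in }Q,\\
u=0&\text{on }\Sigma,\\
u(0)=u^0,\quad Du(0)=u^1&\text{in }\Om.
\end{cases}
\end{equation}
For $\delta>0$ and $\e\ge0$, the control region is
\[
\omega=\mathcal O(\Gamma,\delta)\cup B(0,\e),\qquad \mathcal O(\Gamma,\delta)=\{x\in\Om\mid\dist(x,\Gamma)<\delta\}.
\]
For domains star-shaped about $0$, this is the type of region used in \cite{YW}. Define
\begin{equation}\label{crit}
\e_*=\begin{cases}
|v|^{2/\al},&N=1,2,\\[1mm]
\left(\dfrac{2}{2-\al}\right)^{1/\al}|v|^{2/\al},&N\ge3,
\end{cases}
\end{equation}
and assume that
\begin{equation}\label{H}
\max(\e,\e_*)+\delta<\dist(0,\Gamma).
\end{equation}

The time derivative of $\int(|Du|^2+|x|^\al|\nabla u|^2)$ contains the term $\al\int|x|^{\al-2}(v\cdot x)|\nabla u|^2$, which this energy does not bound. We therefore use a different space. Set $\sigma=\al/(2\al+4)\in(0,\frac14)$ and
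\begin{align*}
\mathcal V&=\{u\in H^{1-\sigma}(\R^N)\mid \nabla u\in L^2(|x|^{\al/2}dx),\ u=0\text{ outside }\Om\},\\
\mathcal W&=L^2(\Om,|x|^{-\al/2}dx)+H^\sigma(\Om),\qquad X=\mathcal V\times\mathcal W,
\end{align*}
with their natural norms. Then $\mathcal V\subset\mathcal W\subset L^2(\Om)$, and multiplication by smooth functions is bounded on $\mathcal V$ and $\mathcal W$. On pairs vanishing in a fixed neighborhood of $0$, the norm of $X$ is equivalent to that of $H_0^1(\Om)\times L^2(\Om)$.

A \emph{solution} of \eqref{EQ} is a distributional solution whose state $(u,Du)$ belongs to $C([0,T];X)$. Theorem \ref{WP} shows that solutions are unique, and that they exist whenever $\chi_\omega f\in L^2(0,T;\mathcal W)$. The system is \emph{exactly controllable in time $T$} if any two states in $X$ are joined by a solution, for some $f\in L^2(Q)$.

\begin{theorem}\label{T1}
Assume \eqref{H} and $0\le\e\le\e_*$. There is an initial state in $X$, compactly supported in $\Om\setminus\{0\}$, which no control $f\in L^2(Q)$ steers to zero, however large $T$ is.
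\end{theorem}

\begin{theorem}\label{T2}
Assume \eqref{H} and $\e>\e_*$. Then \eqref{EQ} is exactly controllable in every sufficiently large time $T$, with $\chi_\omega f\in L^2(0,T;\mathcal W)$. If $N\ge3$, it suffices that
\begin{equation}\label{time}
T>\frac{8M\e^{\al/2}}{(2-\al)(\e^\al-\e_*^\al)}.
\end{equation}
\end{theorem}

We may also keep the medium and the boundary at rest and move the point:
\begin{equation}\label{MOV}
\partial_t^2y-\Div(|x-tv|^\al\nabla y)=\chi_{\omega(t)}f\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,
\end{equation}
where $\omega(t)=\mathcal O(\Gamma,\delta)\cup B(tv,\e)$. The state $(y,\partial_ty)$ at time $t$ is measured in $X$, with $|x-tv|$ in place of $|x|$. For slow motion, the threshold is the same and the control time can be fixed in advance.

\begin{theorem}\label{T3}
Fix $0<\delta<\dist(0,\Gamma)$, $\kappa>0$ and $T>\frac{4}{2-\al}M^{1-\al/2}$, and take $\e=\kappa\e_*$. There is $v_0>0$ such that, for $0<|v|<v_0$, each of the systems \eqref{EQ} and \eqref{MOV} is exactly controllable in time $T$ if and only if $\kappa>1$.
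\end{theorem}

From now on $\be=\al/2\in(0,1)$. A rotation and the substitution
\begin{equation}\label{scale}
x=|v|^{1/\be}\tilde x,\qquad t=|v|^{1/\be-1}\tilde t
\end{equation}
reduce the problem to $v=e_1$ and leave \eqref{time} unchanged. We assume $v=e_1$ until the proof of Theorem \ref{T3}. Thus $\e_*=1$ if $N\le2$, $\e_*^{-2\be}=1-\be$ if $N\ge3$, and $\overline{B(0,1)}\subset\Om$.

\section{Well-posedness}\label{S3}

We begin with a model on $\R^N$ in which the drift is everywhere supersonic. Fix $r_0>0$ with $(3r_0)^\be\le\frac12$. Fix a function $d$, smooth off $0$ and constant near infinity, with $d=|x|$ for $|x|\le r_0$ and $r_0\le d\le2r_0$ elsewhere. For $0\le\eta\le r_0$, consider
\begin{equation}\label{model}
D^2u-\Div(a\nabla u)=f\ \text{ in }\R^N\times(0,T),\qquad a=(d^2+\eta^2)^\be .
\end{equation}
For integers $j\ge0$, put $\la_j=2^j$ and
\[
\rho_j=r_0\la_j^{-1/(1+\be)},\quad d_j=(d^2+\eta^2+\rho_j^2)^{1/2},\quad c_j=d_j^\be,\quad s_j=d+\eta+\la_j^{-1}.
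\]
In this section, implicit constants are independent of $\eta$ and of the dyadic indices. We have $c_j\le\frac12$, $s_j\lesssim d_j$, $\la_j\rho_j\to\infty$, and
\begin{equation}\label{sym}
|\nabla^n d_j^{\,p}|\lesssim_{n,p} d_j^{\,p-n},\qquad 0\le c_j^2-a\le\rho_j^2d_j^{2\be-2}.
\end{equation}

Let $1=\sum_{j\ge0}\Pi_j$ be a standard smooth Littlewood--Paley decomposition. The symbol of $\Pi_0$ is supported in $|\xi|\le2$, and that of $\Pi_j$, $j\ge1$, in $\la_j/2\le|\xi|\le2\la_j$. Let $\varphi_j$ be the kernel of $\Pi_j$, and write $u_j=\Pi_ju$. By $\Phi_j$ we denote a kernel $\la_j^N\Phi(\la_jx)$, where $\Phi\ge0$ is bounded and rapidly decreasing and may change from line to line. Frequency localization gives
\begin{equation}\label{bern}
|\nabla u_j|+\la_j^{-1}|\Delta u_j|\le\Phi_j*|\nabla u_j|\quad(j\ge0),\qquad
\la_j|u_j|\le\Phi_j*|\nabla u_j|\quad(j\ge1).
\end{equation}
Call a positive weight $h$ \emph{$j$-slow} if $h(x)\le C(1+\la_j|x-y|)^Ch(y)$ with a uniform $C$. Powers of $d_j$ and $s_j$ are $j$-slow, as are sums and products of $j$-slow weights. For such weights, Young's inequality gives
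\begin{equation}\label{young}
\|h\,(\Phi_j*g)\|_2+\la_j^{-N/2}\|h\,(\Phi_j*g)\|_\infty\lesssim\|hg\|_2 .
\end{equation}
For a pair $(u,w)\in L^2\times L^2$, define
\[
\mathsf e_j=c_j^{-1}w_j^2+c_j\big(|\nabla u_j|^2+\la_j^2u_j^2\big),\qquad
\|(u,w)\|_{(\eta)}^2=\sum_j\int\mathsf e_j\,dx .
\]
For each fixed $\eta>0$, this is equivalent to the norm of $H^1\times L^2$. Let $X(\R^N)$ be defined like $X$, with $\R^N$ and $d$ in place of $\Om$ and $|x|$.

\begin{lemma}\label{norm}
The space $X(\R^N)$ consists of the pairs for which $\|\cdot\|_{(0)}$ is finite, and this is an equivalent norm on it.
\end{lemma}

\begin{proof}
The weights $h=d^{\pm\be}$ belong to the Muckenhoupt class $A_2$, since $\be<N$. For $A_2$ weights, the Littlewood--Paley theorem \cite{Kurtz} and its dual form give
\[
\|g\|_{L^2(h)}^2\approx\sum_j\|\Pi_jg\|_{L^2(h)}^2,\qquad
\Big\|\sum_j\widetilde\Pi_jg^j\Big\|_{L^2(h)}^2\lesssim\sum_j\|g^j\|_{L^2(h)}^2,
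\]
where $\widetilde\Pi_j=\sum_{|i-j|\le1}\Pi_i$. When $\eta=0$, we have $c_j\approx d^\be+\la_j^{-2\sigma}$. Together with \eqref{bern} and \eqref{young}, this identifies the first component. For the second, $c_j^{-1}\approx\min(d^{-\be},\la_j^{2\sigma})$ gives one inequality. The other follows from
\[
w=\sum_j\widetilde\Pi_j(\mathbf 1_{d>\rho_j}w_j)+\sum_j\widetilde\Pi_j(\mathbf 1_{d\le\rho_j}w_j),
\]
since the two sums are bounded by $C\|(0,w)\|_{(0)}$ in $L^2(d^{-\be})$ and $H^\sigma$, respectively.
\end{proof}

Next we estimate one dyadic block. For a function $u(x,t)$, take $w=Du$ in $\mathsf e_j$ and set
\[
E_j(t)=\sup_{[0,t]}\int\mathsf e_j+\int_0^t\!\!\int s_j^{\be/2-1}\mathsf e_j .
\]

\begin{lemma}\label{block}
Suppose that $u,Du\in C([0,T];L^2)$ and $D^2u_j-a\Delta u_j=f_j+F_j$, with $f_j,F_j\in L^2(\R^N\times(0,T))$. Then, for $t\le T$,
\[
E_j(t)\lesssim\int\mathsf e_j(0)+\int_0^t\!\!\int\big(c_j^{-1}f_j^2+s_j^{1-2\be}F_j^2\big).
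\]
\end{lemma}

\begin{proof}
For $j$ in a bounded range, all weights are comparable to $1$ and $\|\Delta u_j\|_2\lesssim\|u_j\|_2$. Gronwall's inequality for $\|u_j\|_2^2+\|Du_j\|_2^2$ then suffices. So let $j$ be large, and abbreviate $c=c_j$, $\la=\la_j$, $\rho=\rho_j$. Put
\[
z=c^{1/2}u_j,\qquad p=c^{-1}Dz=c^{-1/2}Du_j-(\partial_1c^{-1/2})u_j,\qquad \tilde{\mathsf e}=p^2+|\nabla z|^2 .
\]
By \eqref{sym} and $\la\rho^{1+\be}=r_0^{1+\be}$,
\[
|p-c^{-1/2}Du_j|\lesssim\la c^{1/2}|u_j|,\qquad
|\nabla z-c^{1/2}\nabla u_j|\lesssim(\la\rho)^{-1}\la c^{1/2}|u_j| .
\]
Let $h$ be $j$-slow. For large $j$, \eqref{bern} and \eqref{young} give $\int h|\nabla z|^2\approx\int hc|\nabla u_j|^2\gtrsim\int hc\la^2u_j^2$. Hence
\begin{equation}\label{equiv}
\int h\tilde{\mathsf e}\approx\int h\mathsf e_j .
\end{equation}

The first-order terms cancel in $Dp=c^{-1/2}D^2u_j-(\partial_1^2c^{-1/2})u_j$. Therefore
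\begin{equation}\label{ident}
D\tilde{\mathsf e}-2\Div(cp\nabla z)=2p(Dp-c\Delta z)=2p\big(c^{-1/2}(f_j+F_j)+\mathcal R\big),
\end{equation}
where
\[
\mathcal R=c^{-1/2}(a-c^2)\Delta u_j-\big(\partial_1^2c^{-1/2}+c\Delta c^{1/2}\big)u_j-2c\nabla c^{1/2}\cdot\nabla u_j .
\]
Using \eqref{sym}, \eqref{bern} and $d_j\ge\rho$, we find
\[
|\mathcal R|\lesssim c^{1/2}\big(\rho^2d_j^{\be-2}|\Delta u_j|+d_j^{-\be-2}|u_j|+d_j^{\be-1}|\nabla u_j|\big)
\le\mu\,c^{1/2}\,\Phi_j*|\nabla u_j|,
\]
with the $j$-slow weight $\mu=d_j^{\be-1}+\rho^{1-\be}d_j^{\be-2}$.

This weight is large near $0$, but uniformly locally integrable along the drift. Indeed, the function
\[
\ell(x_1)=\mathbf 1_{|x_1|\le1}\big(|x_1|^{\be/2-1}+\rho^{1-\be}(|x_1|+\rho)^{\be-2}\big)
\]
satisfies $\int_\R\ell\le C_0$ uniformly in $j$, and $\mu+s_j^{\be-1}+s_j^{\be/2-1}\lesssim1+\ell$. For $\Lambda>0$, set
\[
\Psi(x,t)=\exp\Big(-\Lambda t-\Lambda\int_{-\infty}^{x_1}\ell\Big).
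\]
We claim that $\Psi(x,t)\le3(1+\la|x-y|)\Psi(y,t)$ for $j\ge j_0(\Lambda)$. This is clear if $\la|x-y|\ge e^{\Lambda C_0}$. Otherwise $|\int_{y_1}^{x_1}\ell|\lesssim|x-y|^{\be/2}+|x-y|/\rho$, which tends to $0$ uniformly as $j\to\infty$. Thus $\Psi$ is $j$-slow for these $j$, with constants independent of $\Lambda$.

Multiply \eqref{ident} by $\Psi$ and integrate in $x$. We have $D\Psi=-\Lambda(1+\ell)\Psi$, $|\nabla\Psi|=\Lambda\ell\Psi$ and $|2cp\nabla z|\le\tilde{\mathsf e}/2$. Also $\int\Psi|p\mathcal R|\lesssim\int\Psi\mu\tilde{\mathsf e}$ by \eqref{young} and \eqref{equiv}, and $|pc^{-1/2}F_j|\lesssim s_j^{\be-1}p^2+s_j^{1-2\be}F_j^2$. Consequently
\[
\frac{d}{dt}\int\Psi\tilde{\mathsf e}+\Big(\frac\Lambda2-C\Big)\int(1+\ell)\Psi\tilde{\mathsf e}
\le C\int\Psi\big(c^{-1}f_j^2+s_j^{1-2\be}F_j^2\big),
\]
with $C$ independent of $\Lambda$. Take $\Lambda=2C+2$, so that $\Psi\approx1$. Integration in time and \eqref{equiv} finish the proof.
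\end{proof}

The blocks interact through the terms
\[
F_{jk}=\Pi_j\Div(a\nabla u_k)-a\Delta\Pi_ju_k=\int\big(a(y)-a(x)\big)\nabla\varphi_j(x-y)\cdot\nabla u_k(y)\,dy .
\]

\begin{lemma}\label{comm}
With $\vartheta=\frac12-|\be-\frac12|>0$, we have
\[
\|s_j^{1/2-\be}F_{jk}\|_2\lesssim2^{-\vartheta|j-k|}\,2^{-(k-j)_+/2}\,\|s_k^{\be-1/2}\nabla u_k\|_2 .
\]
\end{lemma}

\begin{proof}
For $A,B\ge0$ and $b\ge|A-B|$, $b>0$, one has $|A^{2\be}-B^{2\be}|\lesssim b(A+b)^{2\be-1}$. Taking $b=C(\la_j^{-1}+|x-y|)$, we get
\begin{equation}\label{osc}
|a(x)-a(y)|\lesssim\la_j^{-1}s_j(x)^{2\be-1}(1+\la_j|x-y|)^2 .
\end{equation}
Hence $|F_{jk}|\le s_j^{2\be-1}\Phi_j*|\nabla u_k|$. By \eqref{young}, this proves the lemma for $|j-k|\le4$.

For $l\ge1$, all moments of $\varphi_l$ vanish, and
\begin{equation}\label{pia}
|\Pi_la|\lesssim\la_l^{-N-1}s_l^{2\be-N-1}.
\end{equation}
Where $d+\eta\le\la_l^{-1}$, this follows from \eqref{osc}. At any other point $x$, we have $d+\eta\approx s_l$. Subtracting from $a(y)$ its Taylor polynomial of degree $N$ at $x$ then leaves $O(|x-y|^{N+1}s_l(x)^{2\be-N-1})$ for all $y$, which gives \eqref{pia}.

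Let $|j-k|\ge5$ and $l=\max(j,k)$. Then $\Pi_ju_k=0$, and only the blocks $\Pi_ia$ with $|i-l|\le2$ contribute to $\Pi_j(a\nabla u_k)$. Thus
\[
|F_{jk}|\le\frac{\la_j}{\la_l}\,\Phi_j*\big((\la_ls_l)^{-N}s_l^{2\be-1}|\nabla u_k|\big).
\]
Put $g=s_k^{\be-1/2}|\nabla u_k|$. Since $2^{-|j-k|}\le s_j/s_k\le2^{|j-k|}$, we obtain
\[
\|s_j^{1/2-\be}F_{jk}\|_2\lesssim\frac{\la_j}{\la_l}\,2^{|\be-1/2||j-k|}\,\|(\la_ls_l)^{-N}g\|_2 .
\]
If $k>j$, we conclude from $\la_ls_l\ge1$. If $k<j$, we use
\[
(\la_js_j)^{-N}\lesssim(1+\la_j|x|)^{-N}+\la_j^{-N},\qquad \|g\|_\infty\lesssim\la_k^{N/2}\|g\|_2,
\]
the latter by \eqref{bern} and \eqref{young}. They give $\|(\la_js_j)^{-N}g\|_2\lesssim2^{-N(j-k)/2}\|g\|_2$, which suffices.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{WP}
Assume \eqref{H}. For $(u^0,u^1)\in X$ and $\chi_\omega f\in L^2(0,T;\mathcal W)$, problem \eqref{EQ} has a unique solution, and
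\[
\|(u,Du)\|_{C([0,T];X)}\le C\big(\|(u^0,u^1)\|_X+\|\chi_\omega f\|_{L^2(0,T;\mathcal W)}\big).
\]
The same holds backward in time.
\end{theorem}

\begin{proof}
{\bf Step 1: an a priori estimate for the model.} Let $u$ solve \eqref{model}, with $(u,Du)$ continuous for the norm $\|\cdot\|_{(\eta)}$, and put
\[
I=\|(u,Du)(0)\|_{(\eta)}^2+\int_0^T\|(0,f)\|_{(\eta)}^2\,dt .
\]
Lemma \ref{block} applies with $f_j=\Pi_jf$ and $F_j=\sum_kF_{jk}$. For $n\in\mathbb N$, let $q_j=\min(1,2^{n-j})$. Since $q_j/q_k\le2^{(k-j)_+}$, Lemma \ref{comm}, Schur's test and $s_k^\be\lesssim c_k$ give
\[
\sum_jq_j\int s_j^{1-2\be}F_j^2\lesssim\sum_kq_k\int s_k^{\be-1}\mathsf e_k,
\]
uniformly in $n$. The right side is bounded in time, because $q_ks_k^{\be-1}\le2^n$. Hence $\mathcal E=\sum_jq_jE_j$ is finite. For every $\tau>0$ we have $s_k^{\be-1}\le\tau s_k^{\be/2-1}+C_\tau$, so
\[
\mathcal E(t)\lesssim I+\tau\mathcal E(t)+C_\tau\int_0^t\mathcal E .
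\]
Choose $\tau$ small, apply Gronwall's inequality, and let $n\to\infty$. We obtain
\begin{equation}\label{apriori}
\sum_j\sup_{[0,T]}\int\mathsf e_j\lesssim I .
\end{equation}

{\bf Step 2: the model with $\eta=0$.} Uniqueness in $X(\R^N)$ follows from \eqref{apriori} and Lemma \ref{norm}. For existence, first mollify the data and the source in $x$. For $\eta>0$, equation \eqref{model} is strictly hyperbolic with smooth coefficients. It has a solution $u^\eta$, whose support propagates at speed at most $2$. The quantity $I$ converges as $\eta\to0$, by dominated convergence.

The weight $c_j$ increases with $\eta$ and is at most $\frac12$. So \eqref{apriori} bounds $u^\eta$, $\nabla u^\eta$ and $Du^\eta$ in $H^{1-\sigma}$, $L^2(d^\be)$ and $L^2$, uniformly in $t$ and $\eta$. Since $L^2(d^\be)\subset L^1_{\rm loc}$ and the coefficients converge uniformly, a weak limit solves the problem with $\eta=0$. It satisfies \eqref{apriori} by lower semicontinuity. Each of its blocks is continuous in time, so \eqref{apriori} gives continuity in $X(\R^N)$. Mollifications converge in $X(\R^N)$, and \eqref{apriori} lets us remove them. The bound on the propagation speed is preserved.

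{\bf Step 3: gluing.} Let $\tilde a>0$ be smooth and equal to $|x|^\al$ for $|x|\ge r_0/8$. The operator $D^2-\Div(\tilde a\nabla)$ is strictly hyperbolic, and $\Sigma$ is timelike because $\tilde a>1$ on $\Gamma$. Its Dirichlet problem is therefore well posed in $H_0^1\times L^2$ with sources in $L^2(Q)$, and has finite propagation speed \cite[\S24.1]{Hor}.

Take $\phi\in C_0^\infty(B(0,r_0/2))$ equal to $1$ on $B(0,r_0/4)$. Solve the model with the data and source multiplied by $\phi$, and the smooth Dirichlet problem with the data and source multiplied by $1-\phi$. For a short time, independent of the data, the first solution is supported in $B(0,r_0)$ and the second vanishes on $B(0,r_0/8)$. Their sum solves \eqref{EQ}. Iteration gives existence and the estimate.

Now let $u$ be a solution with zero data and source. Then $\phi u$ and $(1-\phi)u$ solve the two problems with sources $\pm[\cL,\phi]u$. These are supported away from $0$, so their norm in $\mathcal W$ is at most $C\|(u,Du)\|_X$. Gronwall's inequality gives $u=0$. Finally, time reversal only replaces $v$ by $-v$.
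\end{proof}

\section{Escape estimate}\label{S4}

Write $r=|x|$, $\theta=x/r$, $c=r^\be$ and $n=\xi/|\xi|$. Away from $x=0$, the characteristic set of $\cL$ has two sheets, exchanged by $(\tau,\xi)\mapsto(-\tau,-\xi)$. It is enough to consider the sheet $\tau=-H$, where $H=c|\xi|+\xi_1$. Its bicharacteristics, which we call \emph{rays}, satisfy
\begin{equation}\label{ray}
\dot x=cn+e_1,\qquad \dot\xi=-\be c|\xi|\frac{x}{r^2}.
\end{equation}
In particular,
\begin{equation}\label{der}
\dot r=c\,\theta\cdot n+\theta_1,\qquad \frac{d}{dt}(x\cdot n)=(1-\be)c+n_1+\be c(\theta\cdot n)^2 .
\end{equation}
Let $T(\e,M)$ be the supremum of the lengths of time intervals during which a ray stays in $\{\e\le r\le M\}$.

\begin{lemma}\label{escape}
If $\e_*<\e<M$, then $T(\e,M)<\infty$. If $N\ge3$, then $T(\e,M)$ is at most the right side of \eqref{time}.
\end{lemma}

\begin{proof}
{\bf Step 1: $N\ne2$.} If $N=1$, then $|\dot x|\ge\e^\be-1>0$ in the annulus. If $N\ge3$, consider
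\[
G=x\cdot n-\frac{x_1}{c}.
\]
With $A=c\,\theta\cdot n$ and $B=\theta_1$, we have $\frac{d}{dt}(x_1/c)=n_1+c^{-1}-\be c^{-1}B(A+B)$. By \eqref{der},
\[
\dot G=(1-\be)c-\frac1c+\frac\be c\big(A^2+AB+B^2\big)\ge(1-\be)\,\e^{-\be}\big(\e^{2\be}-\e_*^{2\be}\big).
\]
Since $|G|\le2M$, the claim follows.

{\bf Step 2: $N=2$, the momentum plane.} Suppose that $T(\e,M)=\infty$. In the annulus $H\ge(\e^\be-1)|\xi|$, so we may normalize $H=1$, and the set $\{H=1,\ \e\le r\le M\}$ is compact. The complete rays contained in it form a nonempty compact invariant set $\mathcal K$. This set is symmetric under the reflection $(x_2,\xi_2)\mapsto(-x_2,-\xi_2)$. Let $\mathcal P$ be its projection to the $\xi$-plane.

The equation $H=1$ can be written as
\[
|x|=m(\xi):=\Big(\frac{1-\xi_1}{|\xi|}\Big)^{1/\be},\qquad \xi\in\mathcal D:=\{\xi\ne0\mid\xi_1<1\}.
\]
Regard $\xi$ as position and $-x$ as momentum. Then this level set is the unit cosphere bundle of the metric $g=m^2|d\xi|^2$ on $\mathcal D$, so the curves $\xi(t)$ are reparametrized geodesics. The point $\xi=0$ is at infinite distance, because $1/\be>1$. The Gauss curvature is
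\[
K_g=-m^{-2}\Delta\log m=\frac{1}{\be m^2(1-\xi_1)^2}>0 .
\]

{\bf Step 3: $\mathcal P$ does not meet the positive $\xi_1$-axis.} Otherwise, take a ray in $\mathcal K$ whose continuous argument $\psi=\arg\xi$ vanishes at $t=0$. With $L=x_1\xi_2-x_2\xi_1$, equations \eqref{ray} give
\[
\dot\psi=\frac{\be c}{r^2|\xi|}\,L,\qquad \dot L=\xi_2 .
\]
If $L(0)=0$, then $x_2=\xi_2=0$ along the ray, which the case $N=1$ excludes. By reflection we may assume $L(0)>0$. While $0\le\psi\le\pi$, the function $L$ is nondecreasing, so $\dot\psi$ is bounded below by a positive constant. Thus $\psi$ reaches $\pi$. This arc and its mirror image form a Jordan curve $\mathcal J\subset\mathcal P$ around $0$, whose interior lies in $\{\xi_1<1\}$.

For small $\rho$, there is a $g$-shortest curve from $\mathcal P$ to the circle $|\xi|=\rho$. Indeed, any competitor contains a subarc that is also a competitor and lies in the compact region between the circle and $\mathcal J$. The lengths of these minimizers tend to infinity as $\rho\to0$. A subsequence therefore converges to a unit-speed geodesic $\gamma:[0,\infty)\to\mathcal D$ with $\dist_g(\gamma(s),\mathcal P)=s$.

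A geodesic arc contained in $\mathcal P$ passes through $\gamma(0)$. Since $\gamma$ minimizes the distance to this arc for all $s$, it is orthogonal to the arc and has no focal point. This means that the solution of
\[
Y''+K_g(\gamma(s))Y=0,\qquad Y(0)=1,\quad Y'(0)=0
\]
is positive on $[0,\infty)$. But then $Y$ is strictly concave with $Y'(0)=0$, so it must vanish somewhere. This is a contradiction.

{\bf Step 4: conclusion for $N=2$.} Identify $\R^2$ with $\mathbb C$. By Step 3, we can write $\xi=-w^2$ continuously on $\mathcal K$, with $w=w_1+iw_2$ and $w_1>0$. The equation $H=1$ becomes
\begin{equation}\label{cw}
c=1+\frac{1-2w_2^2}{|w|^2}.
\end{equation}
In particular $2w_2^2<1$ on $\mathcal K$. Put $k=2/\be$, so that $r^2=c^k$. Introduce a new time $s\in\R$ by $ds=c\,dt/(kr^2)$, and denote $d/ds$ by a prime. From \eqref{ray} and $n=-w/\bar w$, we get $w'=\bar wx$ and $w''=r^2(w-kw+k\bar w/c)$. Hence $|w'|^2=|w|^2c^k$ and
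\begin{equation}\label{newton}
w_1''=\big(kc^{k-1}-(k-1)c^k\big)w_1,\qquad w_2''=-\big(kc^{k-1}+(k-1)c^k\big)w_2 .
\end{equation}

Choose a ray on which $w_1$ attains its minimum over $\mathcal K$ at $s=0$. Put $b=|w(0)|^2$, and let $c_0$ be the value of $c$ at $s=0$. Then $w_1'(0)=0$ and $w_1''(0)\ge0$, so
\[
w_2'(0)^2=bc_0^k,\qquad (k-1)c_0\le k .
\]
After reflecting and reversing $s$ if necessary, which preserves \eqref{cw} and \eqref{newton}, we have $w_2(0)\ge0$ and $w_2'(0)>0$. Let $[0,s_1)$ be the maximal interval on which $w_2'>0$. On it $|w|^2\ge b$, and so
\[
1<c\le y:=1+\frac{1-2w_2^2}{b}\le c_0,\qquad y'=-\frac{4w_2w_2'}{b}\le0 .
\]
By \eqref{newton}, $\big((w_2')^2\big)'\ge\frac b2\big(ky^{k-1}+(k-1)y^k\big)y'$. Integrating, we find
\[
(w_2')^2\ge bc_0^k-\frac b2\int_1^{c_0}\big(ky^{k-1}+(k-1)y^k\big)dy
\ge\frac b2\Big[1+c_0^k\Big(1-\frac{(k-1)c_0}{k+1}\Big)\Big]\ge\frac b2 .
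\]
Thus $s_1=\infty$ and $w_2\to\infty$, which contradicts $2w_2^2<1$.
\end{proof}

Theorem \ref{T3} requires the growth of the escape time with $M$.

\begin{lemma}\label{growth}
Let $\e>\e_*$ and $0<\gamma<1-\be$. There is a constant $C$ such that $T(\e,M)\le2M^{1-\be}/\gamma+C$ for all $M>\e$.
\end{lemma}

\begin{proof}
Put $J=x\cdot n/c$, so that $|J|\le r^{1-\be}$. By \eqref{der},
\[
\dot J=1-\be+\frac{n\cdot(e_1-\be\theta_1\theta)}{c}\ge1-\be-\frac1c .
\]
Moreover, at a time when $\dot r=0$,
\[
r\ddot r=\frac{d}{dt}(c\,x\cdot n+x_1)\ge(c-1)^2-\be c^2 .
\]
Choose $R>\e$ so large that $1-\be-1/c\ge\gamma$ and $(c-1)^2>\be c^2$ for $r\ge R$. Then $r$ has no interior local maximum above $R$. For a ray staying in the annulus, the set of times when $r\le R$ is therefore an interval, of length at most $T(\e,R)$. If this interval is empty, the total time is at most $2M^{1-\be}/\gamma$. Otherwise its complement has at most two components. Each has an endpoint where $r=R$, and so has length at most $(M^{1-\be}+R^{1-\be})/\gamma$.
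\end{proof}

\section{Trapped rays and lack of controllability}\label{S5}

To include the case $\e=\e_*$, we need a ray that stays strictly outside the critical ball.

\begin{lemma}\label{trap}
For every $R'>\e_*$, there is a ray with $\e_*<|x(t)|<R'$ for all $t\ge0$.
\end{lemma}

\begin{proof}
If $N\le2$, take $x=x_1e_1$ and $n=-e_1$, with $1<x_1(0)<R'$. Then $\dot x_1=1-x_1^\be$, so $x_1$ decreases to $1$ without reaching it.

If $N\ge3$, restrict $x$ and $\xi$ to $\R^3$, and use cylindrical coordinates about the $x_1$-axis. With radius $\varrho$ and conserved angular momentum $L$,
\[
H=(x_1^2+\varrho^2)^{\be/2}\big(\xi_1^2+\xi_\varrho^2+L^2\varrho^{-2}\big)^{1/2}+\xi_1 .
\]
Put $R=\e_*$, $c_*=R^\be=(1-\be)^{-1/2}$ and $L=R\sqrt\be$. The point
\[
x_1=\xi_\varrho=0,\qquad \varrho=R,\qquad \xi_1=-1/c_*
\]
has $|\xi|=1$ and is an equilibrium of the reduced system. It represents a circular ray in the plane orthogonal to the drift. Writing $\varrho=R(1+p)$ and $\xi_1=-1/c_*+q$, the linearized system is
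\[
R\dot p=c_*\xi_\varrho,\qquad R\dot\xi_\varrho=-\frac{2\be}{c_*}p+2\be q,\qquad
\dot q=-\frac{\be c_*}{R^2}x_1,\qquad \dot x_1=-2\be p+\be c_*q .
\]
Equivalently,
\[
\begin{pmatrix}\ddot p\\ \ddot q\end{pmatrix}
=\frac{\be}{R^2}\begin{pmatrix}-2&2c_*\\ 2\be c_*&-\be c_*^2\end{pmatrix}
\begin{pmatrix}p\\ q\end{pmatrix}.
\]
This matrix has negative determinant, and its eigenvectors have $p\ne0$. The linearized system thus has exactly one eigenvalue with negative real part, and its eigenvector is transverse to $\{\varrho=R\}$. By the stable manifold theorem, some trajectory converges to the equilibrium from the side $\varrho>R$. Along it $|x|\ge\varrho>\e_*$ and $|x|\to\e_*$. A shift of time completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T1}}]
Take the ray of Lemma \ref{trap} with $R'=\dist(0,\Gamma)-\delta$. For $t\ge0$ it stays in the open set $U=\{\e_*<|x|<R'\}\subset\Om\setminus\omega$. Choose $u^0=0$ and $u^1\in L^2$, compactly supported in $U$, such that $(x(0),\xi(0))$ belongs to the wave front set of $u^1$.

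Suppose that a solution with these data has zero state at time $T$. Extend it by zero for $t>T$ and by the uncontrolled solution for $t<0$. Then $\cL u=0$ in $U\times\R$, where $\cL$ is smooth and strictly hyperbolic. Since $u^0=0$, the initial value of each of the two half-wave components of $u$ is obtained from $u^1$ by an elliptic operator. Hence both characteristic covectors above $(x(0),\xi(0))$ at $t=0$ lie in the wave front set of $u$. That set is invariant under the bicharacteristic flow \cite[Theorem 26.1.1]{Hor}. So $u$ is singular at $(x(t),t)$ for every $t\ge0$, although it vanishes for $t>T$. This is a contradiction.
\end{proof}

\section{Observability inequality and exact controllability}\label{S6}

Let $\e_*<\e<M$ and $\mathcal A=\{\e\le|x|\le M\}$. Place $B(0,M+2)$ in a flat torus $\mathbb T$. Choose a smooth $\hat a>0$ on $\mathbb T$ equal to $|x|^\al$ for $\e/4\le|x|\le M+1$. The operator
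\[
\widehat\cL=D^2-\Div(\hat a\nabla)
\]
is strictly hyperbolic and formally self-adjoint, and it commutes with $\partial_t$. It defines a group on each space $Y_s=H^s(\mathbb T)\times H^{s-1}(\mathbb T)$. Put $\mathcal U=(\mathbb T\setminus\mathcal A)\times(0,T)$.

\begin{theorem}\label{obs}
If $T>T(\e,M)$, then every solution of $\widehat\cL z=0$ with data in $Y_0$ satisfies
\[
\|(z,Dz)(0)\|_{Y_0}\le C\|z\|_{L^2(\mathcal U)} .
\]
Consequently, any two states in $Y_1$ are joined in time $T$ by a solution of $\widehat\cL\hat u=g$, with $g\in L^2$ vanishing outside $\mathcal U$.
\end{theorem}

\begin{proof}
We use the compactness--uniqueness argument of \cite{RT,BLR}. Let $z$ be a complex solution with data in $Y_{-1}$ and $z|_{\mathcal U}\in L^2$. Every null bicharacteristic passes over $\mathcal U$. Microlocal Sobolev regularity propagates along bicharacteristics \cite[Theorem 26.1.4]{Hor}, and $z$ is microlocally smooth off the characteristic set. Hence $z\in L^2_{\rm loc}(\R;L^2)$. The equation gives $D^2z\in L^2_{\rm loc}(\R;H^{-2})$, and interpolation in the moving frame gives $Dz\in L^2_{\rm loc}(\R;H^{-1})$. So the state lies in $Y_0$ at almost every time, and therefore at $t=0$. The closed graph theorem yields
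\begin{equation}\label{weak}
\|(z,Dz)(0)\|_{Y_0}\le C\big(\|z\|_{L^2(\mathcal U)}+\|(z,Dz)(0)\|_{Y_{-1}}\big).
\end{equation}

Let $\mathcal N$ be the space of solutions with data in $Y_{-1}$ that vanish on $\mathcal U$. It is finite-dimensional by \eqref{weak} and the compactness of $Y_0\subset Y_{-1}$. Its elements have data in $Y_0$, so it is invariant under $\partial_t$. If $\mathcal N\ne\{0\}$, it contains a nonzero solution $e^{\mu t}\phi(x)$, where
\[
(\mu+\partial_1)^2\phi-\Div(\hat a\nabla\phi)=0,\qquad \supp\phi\subset\mathcal A .
\]
In the neighborhood $\{\max(1,\e/4)<|x|<M+1\}$ of $\mathcal A$, this equation is elliptic with analytic coefficients, so $\phi$ is analytic there. It vanishes for $M<|x|<M+1$, and hence everywhere. Thus $\mathcal N=\{0\}$.

If the observability inequality failed, a sequence of solutions normalized in $Y_0$ would tend to $0$ in $L^2(\mathcal U)$. A subsequence would converge in $Y_{-1}$ to an element of $\mathcal N$, which is nonzero by \eqref{weak}. This is impossible.

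Finally, if $\widehat\cL\hat u=g$ with zero initial state and $\widehat\cL z=0$, then
\[
\int_0^T\!\!\int_{\mathbb T}gz=\langle D\hat u(T),z(T)\rangle-\langle\hat u(T),Dz(T)\rangle .
\]
So the adjoint of the map $L^2(\mathcal U)\ni g\mapsto(\hat u,D\hat u)(T)\in Y_1$ is bounded below, and the map is onto.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T2}}]
By Lemma \ref{escape}, it suffices to prove controllability for $T>T(\e,M)$. Given two states in $X$, let $u^-$ and $u^+$ be the uncontrolled solutions taking these states at times $0$ and $T$, respectively. Choose a smooth function $h(t)$ equal to $1$ near $0$ and to $0$ near $T$. Then $\bar u=hu^-+(1-h)u^+$ joins the two states, and
\[
\cL\bar u=2h'D(u^--u^+)+h''(u^--u^+)\in C([0,T];\mathcal W).
\]

The set $K=\Om\setminus\omega$ is compact and contained in $\mathcal A$. Choose $\zeta,\zeta_1\in C_0^\infty(\Om\setminus\overline{B(0,\e/2)})$ with $\zeta=1$ near $K$ and $\zeta_1=1$ near $\supp\zeta$. The states of $\zeta_1\bar u$ at times $0$ and $T$ belong to $Y_1$. Join them by a solution of $\widehat\cL\hat u=g$ as in Theorem \ref{obs}, and set
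\[
u=(1-\zeta)\bar u+\zeta\hat u=\bar u+\zeta(\hat u-\zeta_1\bar u).
\]
Then $(u,Du)\in C([0,T];X)$, and $u$ has the required initial and final states. Moreover,
\[
f:=\cL u=(1-\zeta)\cL\bar u+\zeta g+[\cL,\zeta](\hat u-\bar u).
\]
The last two terms lie in $L^2(Q)$ and vanish near the origin, so $f\in L^2(0,T;\mathcal W)$. All three terms vanish on $K\times(0,T)$. Thus $f=\chi_\omega f$ is the desired control.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T3}}]
We return to the original variables. Take $|v|$ so small that
\begin{equation}\label{small}
\max(\kappa,2)\,\e_*+(T+1)|v|+\delta<\dist(0,\Gamma).
\end{equation}
Let $\kappa>1$. After the scaling \eqref{scale}, the radius $\kappa\e_*$ does not depend on $v$. By Lemma \ref{growth}, a ray stays in $\{\kappa\e_*\le|x|\le M+T|v|\}$ for a time at most
\begin{equation}\label{slow}
\frac2\gamma\,(M+T|v|)^{1-\be}+C|v|^{1/\be-1},
\end{equation}
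with $C$ independent of $v$. This is less than $T$ if we first choose $\gamma$ close to $1-\be$ and then $|v|$ small. The assertion for \eqref{EQ} now follows from the preceding proof and, for $\kappa\le1$, from Theorem \ref{T1}.

The substitution $u(x,t)=y(x+tv,t)$ turns \eqref{MOV} into the equation in \eqref{EQ} with drift $-v$, on the moving domain $\Om-tv$. Step 3 of the proof of Theorem \ref{WP} gives well-posedness of \eqref{MOV}: we translate $\phi$ and $\tilde a$ with the point, and the outer problem is a wave equation in $\Om$ with a smooth positive time-dependent coefficient.

If $\kappa\le1$, use the ray of Lemma \ref{trap} with $R'=2\e_*$. By \eqref{small}, it stays away from the control region up to time $T+1$, and the proof of Theorem \ref{T1} applies. If $\kappa>1$, the bound \eqref{slow} allows us to use Theorem \ref{obs} with $M+T|v|$ in place of $M$. The proof of Theorem \ref{T2} then applies, taking each of $\zeta,\zeta_1$ to be the product of a cut-off fixed relative to $\Gamma$ and a cut-off fixed relative to the degenerate point.
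\end{proof}

\section{Concluding Remarks}\label{S7}

Under uniform motion and assumption \eqref{H}, a boundary collar and a ball around the degenerate point control the equation exactly when the radius of the ball exceeds \eqref{crit}. For $N\le2$, the obstruction is a ray that travels against the drift and stalls on the sonic sphere. For $N\ge3$, it is a circular ray in the subsonic region. This gives a reason to keep the ball of \cite{YW}: a collar together with any fixed ball still controls the equation under all sufficiently slow uniform motions, while the collar alone does so under none of them.

Some questions remain open. Our positive results use a collar of the whole boundary. On a domain that is not star-shaped, one may ask for the critical radius when only $\Gamma_+=\{x\in\Gamma\mid x\cdot\nu(x)\ge0\}$ is covered, where $\nu$ is the outer normal; reflected rays then enter the problem. We have not determined the minimal control time, nor the cost of control as $\e\downarrow\e_*$. Finally, accelerated motion would need other arguments, since we used both the conservation of $H$ and invariance under time translation.

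\begin{thebibliography}{99}
\bibitem{AFI} M. Akil, G. Fragnelli, S. Ismail, Boundary observability and null-controllability for non-autonomous degenerate hyperbolic equations via energy estimates, \emph{J. Evol. Equ.} 25 (2025), 93.
\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa, G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017), 2052--2087.
\bibitem{Alinhac} S. Alinhac, The null condition for quasilinear wave equations in two space dimensions I, \emph{Invent. Math.} 145 (2001), 597--618.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BFM} I. Boutaayamou, G. Fragnelli, D. Mugnai, Boundary controllability for a degenerate wave equation in non divergence form with drift, arXiv:2109.12531.
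\bibitem{BDL} N. Burq, B. Dehman, J. Le Rousseau, Measure propagation along a $C^0$-vector field and wave controllability on a rough compact manifold, arXiv:2306.01023.
\bibitem{CDS} F. Colombini, E. De Giorgi, S. Spagnolo, Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps, \emph{Ann. Scuola Norm. Sup. Pisa} 6 (1979), 511--559.
\bibitem{CL} F. Colombini, N. Lerner, Hyperbolic operators with non-Lipschitz coefficients, \emph{Duke Math. J.} 77 (1995), 657--698.
\bibitem{Friedman} J. L. Friedman, Ergosphere instability, \emph{Comm. Math. Phys.} 63 (1978), 243--255.
\bibitem{Gueye} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014), 2037--2054.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III, IV}, Springer, 1985.
\bibitem{Kurtz} D. S. Kurtz, Littlewood--Paley and multiplier theorems on weighted $L^p$ spaces, \emph{Trans. Amer. Math. Soc.} 259 (1980), 235--254.
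\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli, E. Tr\'elat, Geometric control condition for the wave equation with a time-dependent observation domain, \emph{Anal. PDE} 10 (2017), 983--1015.
\bibitem{Lions} J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.
\bibitem{Moser} J. Moser, Regularization of Kepler's problem and the averaging method on a manifold, \emph{Comm. Pure Appl. Math.} 23 (1970), 609--636.
\bibitem{RT} J. Rauch, M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, \emph{Indiana Univ. Math. J.} 24 (1974), 79--86.
\bibitem{Tarama} S. Tarama, Energy estimate for wave equations with coefficients in some Besov type class, \emph{Electron. J. Differential Equations} 2007, No. 85.
\bibitem{Unruh} W. G. Unruh, Experimental black-hole evaporation?, \emph{Phys. Rev. Lett.} 46 (1981), 1351--1353.
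\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor, Y. Zhou, Approximation and boundary stabilization of wave equations with interior point degeneracy, arXiv:2612.24308.
\bibitem{YG} D.-H. Yang, B.-Z. Guo, Approximation of degenerate hyperbolic equations with interior degeneracy and applications to controllability, arXiv:2605.09069.
\bibitem{YW} D. Yang, W. Wu, On controllability of a class of $N$-dimensional hyperbolic equations with internal single-point degeneracy, arXiv:2605.05142.
\end{thebibliography}

\end{document}
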